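\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Complexity Analysis of Inexact Successive Quadratic
Approximation Methods under Mild Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inexact successive quadratic approximation (SQA) methods minimize a regularized
convex function by roughly solving a sequence of variable metric subproblems.
For four line searches with stepsizes bounded away from zero, Peng, Zhang and
Zhang proved that values and iterates converge linearly under quadratic growth,
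and obtained $\mathcal O(1/k)$ and $o(1/k)$ rates without it. In this paper, we
give a simpler proof of these theorems in their full generality. First, we
reduce all four line searches to the Armijo rule. Second, we show that one
evaluation of the model gives a decrease inequality controlling both the step
and the optimality gap. Each rate then follows in a few lines. Finally, the same
inequality gives convergence of the iterates under H\"olderian growth of any
order, and a short proof of the lower bound for stepsizes, whose statement we
correct.
\end{abstract}

\section{Introduction}
Many problems in learning and signal recovery take the form
\begin{equation}\label{model}
\min_{x\in\mathcal H}F(x):=f(x)+g(x),
\end{equation}
where $f$ and $g$ are convex functions on a real Hilbert space $\mathcal H$ and
$f$ is smooth. At an iterate $x_k$, a successive quadratic approximation (SQA)
method replaces $f$ by a quadratic with a positive operator $H_k$ and minimizes
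\[
\langle\nabla f(x_k),x-x_k\rangle+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle+g(x).
\]
Multiples of the identity give forward-backward splitting, and Hessians give the
proximal Newton method.

For general $H_k$ this subproblem can only be solved approximately. The authors
of \cite{BNO} measured the error by a proximal gradient residual, and those of
\cite{ST} by an absolute error in the model value. A relative error in the model
value was studied in \cite{BLPP,LW}. It has the advantage that a fixed number of
inner iterations suffices. The rates in \cite{BLPP,LW} assume that $\nabla f$ is
Lipschitz continuous, an assumption which was relaxed for exact methods in
\cite{BN,Salzo}.

Peng, Zhang and Zhang \cite{PZZ} combined the relative error with a merely
continuous gradient, arbitrary uniformly equivalent metrics and four line
searches. Their main results are linear convergence under quadratic growth
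\cite[Theorem 1]{PZZ} and sublinear convergence without it
\cite[Theorem 2]{PZZ}. The proofs rest on four lemmas. Two of them treat the
line searches one at a time. The third bounds the step by means of the strong
convexity of the model and an optimized interpolation parameter. The fourth
solves a recurrence with two regimes, and imports its $\mathcal O(1/k)$ part
from \cite{LW}. The closest other analysis that we know is
\cite[Theorems 1 and 2]{LWblock}, specialized to one block. It concerns function
values, for the Armijo rule and a Lipschitz gradient, and also has two regimes.

Much of this work can be avoided, for two reasons. The first is that the Armijo
rule already contains the squared length of the step. The proofs above discard
this term on passing to the model value, and \cite{PZZ} then has to recover it.
We keep it. The second is that the two regimes arise only from minimizing a
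quadratic in a weight $\lambda$ exactly over $[0,1]$. We use one explicit weight
that is always admissible. Our contributions are the following.

\begin{itemize}
\item[1.] We obtain well-definedness and descent for all four line searches from
one chain of two inequalities (Lemma \ref{armijo}), and deduce a single decrease
inequality (Lemma \ref{key}).
\item[2.] We read off \cite[Theorems 1 and 2]{PZZ} from this inequality, with no
additional hypothesis. The complete proof is in Appendices A--D. It needs no
exact solution of the subproblem, no strong convexity estimate, no recurrence
lemma and no distinction between regimes.
\item[3.] As a by-product, we show that the iterates converge under H\"olderian
growth with any exponent in $(0,1]$. The range in \cite[Theorem 3]{Lee} is
$(1/4,1]$.
\item[4.] We bound the stepsizes from below without first proving that the
search directions tend to zero. This gives \cite[Theorem 3]{PZZ} in a corrected
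form and with one hypothesis fewer.
\end{itemize}

Several ingredients are known. Testing the model on the segment from the iterate
to a minimizer is an idea of Nesterov \cite{Nes}, used in
\cite{LW,LWblock,PZZ}. Our weight is an iterate-dependent analogue of the weight
$\mu/(\mu+\|H_k\|)$ used in \cite{LW} under a condition of strong convexity
type. Salzo \cite{Salzo} compared line search rules of the present kind for
exact subproblems. Telescoping reciprocals of the gap is classical, and is used
for $o(1/k)$ rates in \cite{PZZ,LWo}. What we add is inequality \eqref{main} and
the shorter route that it opens.

Section 2 fixes the setting. Section 3 describes the method and states the two
lemmas, and Section 4 derives the complexity results. Section 5 concludes, and
the Appendix contains the proofs.

\section{Notations \& Assumptions}
We write $\dom h:=\{x: h(x)<+\infty\}$, and $\dist(x,\mathcal C)$ for the
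distance from $x$ to a set $\mathcal C$. A sequence $\{x_k\}$ converges
R-linearly to $x^\ast$ when $\limsup_k\|x_k-x^\ast\|^{1/k}<1$. The following
assumptions, which are those of \cite{PZZ}, hold throughout.
\begin{itemize}
\item[A0] Problem \eqref{model} has a nonempty solution set $\mathcal X$ and
optimal value $F^\ast\in\mathbb R$.
\item[A1] The functions $f,g:\mathcal H\to(-\infty,+\infty]$ are proper, convex
and lower semi-continuous, and $\dom g\subset\interior(\dom f)$.
\item[A2] The function $f$ is Fr\'echet differentiable on an open neighborhood
of $\dom g$, and $\nabla f$ is continuous on $\dom g$.
\item[A3] Each $\langle\cdot,H_k\cdot\rangle$ is an inner product, and its norm
$\|\cdot\|_k$ satisfies $m\|\cdot\|^2\le\|\cdot\|_k^2\le M\|\cdot\|^2$ with
constants $m,M>0$ independent of $k$.
\end{itemize}
The set $\mathcal X$ is closed and convex, so the projection $P_{\mathcal X}$
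exists. The model at $x_k\in\dom g$ is
\[
Q_k(x):=\langle\nabla f(x_k),x-x_k\rangle+g(x)-g(x_k)+\tfrac12\|x-x_k\|_k^2,
\]
with infimum $Q_k^\ast$. Given $\eta\in(0,1]$, a point $\bar x_{k+1}$ is an
$\eta$-approximate minimizer if $Q_k(\bar x_{k+1})\le\eta Q_k^\ast$, that is,
\begin{equation}\label{inexact}
Q_k(\bar x_{k+1})\le\eta\,Q_k(y)\qquad\text{for all }y\in\mathcal H.
\end{equation}
Taking $y=x_k$ shows that $Q_k(\bar x_{k+1})\le0$, and hence
$\bar x_{k+1}\in\dom g$. One more assumption is used only in the corollaries, to
count inner iterations.
\begin{itemize}
\item[A4] For some $\sigma\in(0,1)$, an inner solver started at $x_k$ produces
points $y_l^{(k)}$ with
$Q_k(y^{(k)}_l)\le\bigl(1-(1-\sigma)^l\bigr)Q_k^\ast$ for all $k,l\ge0$.
\end{itemize}
Finally, we abbreviate
\[
\delta_k:=F(x_k)-F^\ast,\qquad r_k:=\dist(x_k,\mathcal X),\qquad
d_k:=\bar x_{k+1}-x_k.
\]

\section{The algorithm}
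\subsection{Line Search}
Put $\Delta_k:=\langle\nabla f(x_k),d_k\rangle+g(\bar x_{k+1})-g(x_k)$. By the
definition of $Q_k$, the predicted decrease $-\Delta_k$ is a sum of two
nonnegative terms:
\begin{equation}\label{split}
-\Delta_k=\tfrac12\|d_k\|_k^2+\bigl(-Q_k(\bar x_{k+1})\bigr).
\end{equation}
The first term will control the iterates, and the second the function values.

Fix $\beta\in(0,1)$ and $\bar\alpha\in(0,1]$. The stepsize $\alpha_k$ is the
largest $\alpha\in\{\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots\}$ for
which the trial point $z:=x_k+\alpha d_k$ passes a chosen test. The four tests
of \cite{PZZ} are
\begin{align*}
\text{LS1.}\quad&F(z)-F(x_k)\le\gamma\alpha\Delta_k,&&\gamma\in(0,1);\\
\text{LS2.}\quad&\|\nabla f(z)-\nabla f(x_k)\|\le\gamma\|d_k\|,
 &&\gamma\in(0,m/2);\\
\text{LS3.}\quad&F(z)-F(x_k)\le\alpha\bigl(\Delta_k+\tfrac\gamma2\|d_k\|_k^2\bigr),
 &&\gamma\in(0,1);\\
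\text{LS4.}\quad&f(z)-f(x_k)\le\alpha\bigl(\langle\nabla f(x_k),d_k\rangle
 +\tfrac\gamma2\|d_k\|_k^2\bigr),&&\gamma\in(0,1).
\end{align*}
LS1 is the Armijo rule in the form of \cite{TY}. The choice of test enters our
rates only through the number $\theta\in(0,1)$ defined by
\[
\theta:=\gamma\ \text{ for LS1},\qquad
\theta:=1-2\gamma/m\ \text{ for LS2},\qquad
\theta:=1-\gamma\ \text{ for LS3 and LS4}.
\]

\subsection{Algorithmic Framework}
The method under study is the following.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1} (inexact SQA with line search \cite{PZZ})\\[2pt]
Fix $x_0\in\dom g$, $\eta\in(0,1]$ and one of LS1--4. For $k=0,1,2,\dots$:\\
\hspace*{1.5em}1. select $H_k$ as in A3 and compute $\bar x_{k+1}$ satisfying
\eqref{inexact};\\
\hspace*{1.5em}2. compute $\alpha_k$ by the line search and set
$x_{k+1}:=x_k+\alpha_kd_k$.
\end{minipage}}
\end{center}

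We begin by showing that every test terminates and implies an Armijo inequality.

\begin{lemma}\label{armijo}
For LS1--4 and all $k\ge0$, the stepsize $\alpha_k$ exists,
$x_{k+1}\in\dom g$, and
\[
\delta_k-\delta_{k+1}\ge\theta\alpha_k(-\Delta_k).
\]
\end{lemma}

Next we bound the second term of \eqref{split}, by evaluating $Q_k$ at the point
that lies a fraction $\delta_k/(\delta_k+Mr_k^2)$ of the way from $x_k$ to
$P_{\mathcal X}(x_k)$.

\begin{lemma}\label{key}
For LS1--4 and all $k\ge0$,
\begin{equation}\label{main}
\delta_k-\delta_{k+1}\ \ge\ \frac{\theta\alpha_k}{2}
\left(m\|d_k\|^2+\frac{\eta\,\delta_k^2}{\delta_k+Mr_k^2}\right),
\end{equation}
where the last fraction is read as $0$ if $\delta_k=0$.
\end{lemma}

In particular $\{\delta_k\}$ is nonincreasing, and the iterates stay fixed once
$\delta_k=0$.

\section{Complexity Analysis}
Each rate below comes from an upper bound on the denominator $\delta_k+Mr_k^2$
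in \eqref{main}. The rate is linear if the denominator is $\mathcal O(\delta_k)$,
it is $\mathcal O(1/k)$ if the denominator is bounded, and it is $o(1/k)$ if the
denominator tends to zero. Our theorems are numbered as in \cite{PZZ}. Whenever
$\alpha_k\ge\underline\alpha>0$ for all $k$, we write
\[
c:=\theta\eta\underline\alpha/2\in(0,1/2).
\]

\subsection{Linear Convergence Results}
We first recall the growth condition.

\begin{definition}
Given $\mu>0$, the function $F$ has $\mu$-quadratic growth if
$F(x)-F^\ast\ge\frac\mu2\dist(x,\mathcal X)^2$ for every $x\in\dom F$.
\end{definition}

\begin{theorem}\label{linear}
Let $F$ have $\mu$-quadratic growth and let $\alpha_k\ge\underline\alpha>0$ for
all $k$. Put $\rho:=1-c\mu/(\mu+2M)\in(0,1)$. Then
\begin{itemize}
\item[(i)] $\{F(x_k)\}$ converges Q-linearly to $F^\ast$, with
$\delta_{k+1}\le\rho\,\delta_k$ for all $k\ge0$;
\item[(ii)] $\{x_k\}$ converges R-linearly to some $x^\ast\in\mathcal X$, with
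\[
\|x_k-x^\ast\|\le\sqrt{\frac{2\delta_0}{\theta m}}\;
\frac{\rho^{k/2}}{1-\sqrt\rho}.
\]
\end{itemize}
\end{theorem}

The statement in \cite{PZZ} specifies no constants, and we have not optimized
ours. For $\mu\le2M$, the value of $1-\rho$ in the proof given there exceeds
ours by a factor of at most $2$ for LS1 and at most $2/\theta$ for LS2--4.

Under A4, running $N\ge1$ inner iterations gives \eqref{inexact} with
$\eta=1-(1-\sigma)^N$. So the theorem also bounds the total work.

\begin{corollary}
Under A4 and the hypotheses of Theorem \ref{linear}, Algorithm 1 with $N$ inner
iterations per step reaches $\delta_k\le\varepsilon$ within
$\mathcal O(\log(1/\varepsilon))$ inner iterations.
\end{corollary}

\subsection{Sublinear Convergence Results}
Without quadratic growth, the authors of \cite{PZZ} assume that
\[
R_0:=\sup\{\dist(x,\mathcal X): F(x)\le F(x_0)\}
\]
is finite. We need this only along the iterates. Put $R:=\sup_kr_k$, so that
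$R\le R_0$ by Lemma \ref{key}.

\begin{theorem}\label{sublinear}
Let $\alpha_k\ge\underline\alpha>0$ for all $k$.
\begin{itemize}
\item[(i)] If $R$ is finite, in particular if $R_0$ is finite, then
\[
F(x_k)-F^\ast\le\frac{\delta_0+MR^2}{ck}\qquad(k\ge1).
\]
\item[(ii)] If $\dist(x_k,\mathcal X)\to0$, then $F(x_k)-F^\ast=o(1/k)$.
\end{itemize}
\end{theorem}

Inner iterations are counted as before.

\begin{corollary}
Under A4, Algorithm 1 with $N$ inner iterations per step reaches
$\delta_k\le\varepsilon$ within $\mathcal O(1/\varepsilon)$ inner iterations in
case (i) of Theorem \ref{sublinear}, and within $o(1/\varepsilon)$ in case (ii).
\end{corollary}

Since \eqref{main} contains both the step and the gap, the usual concavity
argument of \L ojasiewicz type (see \cite{ABS}) applies to it directly.

\begin{proposition}\label{holder}
Let $\alpha_k\ge\underline\alpha>0$ for all $k$. Suppose there are
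$\kappa,\xi>0$ and $\nu\in(0,1]$ such that
$\dist(x,\mathcal X)\le\kappa(F(x)-F^\ast)^\nu$ whenever $F(x)-F^\ast\le\xi$.
Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a point of
$\mathcal X$.
\end{proposition}

Lee \cite[Theorem 3]{Lee} proved convergence of the iterates for $\nu>1/4$, in
finite dimensions, with a Lipschitz gradient and an Armijo-type rule. See also
\cite{BPR} for a related scheme under a Kurdyka--\L ojasiewicz assumption.

\subsection{Lower Bound for Stepsizes}
It remains to give a condition under which $\underline\alpha$ exists. As is usual
for backtracking (see \cite{BN,Salzo}), we examine the last rejected trial
point. Its distance from $x_k$ is $\|x_{k+1}-x_k\|/\beta$, which tends to zero by
\eqref{main}. Hence the limit $\|d_k\|\to0$, which is proved separately in
\cite[Proposition 2]{PZZ}, is not needed in advance and becomes a consequence.

\begin{theorem}\label{steps}
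Suppose that $\dist(x_k,\mathcal X)\to0$ and that, for some $L,\varepsilon>0$,
the gradient $\nabla f$ is $L$-Lipschitz continuous on
$S:=\{x\in\dom F:\dist(x,\mathcal X)\le\varepsilon\}$. Then
$\alpha_k\ge\min\{\bar\alpha,\beta\tau\}$ for all large $k$, where
\[
\tau:=\frac{2(1-\gamma)m}{L(1+\sqrt{1-\eta})}\ \text{ for LS1},\qquad
\tau:=\frac\gamma L\ \text{ for LS2},\qquad
\tau:=\frac{\gamma m}L\ \text{ for LS3 and LS4}.
\]
Consequently $\inf_k\alpha_k>0$, $\|d_k\|\to0$ and $F(x_k)-F^\ast=o(1/k)$.
\end{theorem}

The constant for LS1 is the one obtained in \cite[Corollary 1]{LW} for a
globally Lipschitz gradient. Theorem \ref{steps} differs from
\cite[Theorem 3]{PZZ} in three ways. First, $F(x_k)\to F^\ast$ is not assumed.
Second, the minimum involves $\bar\alpha$ instead of $1$, as it must since
$\alpha_k\le\bar\alpha$. Third, the bound stated there for LS1 has
$\eta+1+\sqrt{1-\eta}$ in place of our factor $2$. The two agree for $\eta=1$,
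but for $\eta<1$ that bound can fail.

To see this, take $\mathcal H=\mathbb R$, $f(x)=x^2/2$, $g=0$, $H_k=m=L=1$ and
$x_0=1$. The point $\bar x_{k+1}=-x_k/2$ satisfies \eqref{inexact} with
$\eta=3/4$. For $\gamma=3/10$, LS1 accepts $\alpha$ exactly when
$\alpha\le14/15$. With $\bar\alpha=1$ and $\beta=1/2$ we get $\alpha_k=1/2$ and
$x_k=4^{-k}$ for all $k$, whereas the bound stated in \cite{PZZ} is $21/40$. The
cause is a missing square on $1+\sqrt{1-\eta}$ in \cite[Appendix C]{PZZ}. It does
not affect the validity of Theorems 1 and 2 there.

\section{Conclusion \& Future Work}
We have derived the linear, $\mathcal O(1/k)$ and $o(1/k)$ rates of \cite{PZZ},
for all four line searches, from the single inequality \eqref{main}. The same
inequality gives convergence of the iterates under H\"olderian growth and
shortens the proof of the stepsize bound.

The rates use the inexactness condition at only two points, namely $x_k$ and one
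point of the segment $[x_k,P_{\mathcal X}(x_k)]$. It would be useful to find
stopping rules that certify these two comparisons more cheaply than
\eqref{inexact}.

\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{armijo}}
By induction $x_k\in\dom g$, so $z=x_k+\alpha d_k\in\dom g$ for
$\alpha\in(0,1]$. If $d_k=0$, every test accepts $\bar\alpha$ and the claim is
trivial. Let $d_k\ne0$. The convexity of $g$, and then the gradient inequality
$f(z)-f(x_k)\le\alpha\langle\nabla f(z),d_k\rangle$, give
\begin{equation}\label{chain}
\underbrace{\frac{F(z)-F(x_k)}{\alpha}-\Delta_k}_{U}
\ \le\
\underbrace{\frac{f(z)-f(x_k)}{\alpha}-\langle\nabla f(x_k),d_k\rangle}_{V}
\ \le\
\underbrace{\|\nabla f(z)-\nabla f(x_k)\|\,\|d_k\|}_{W}.
\end{equation}
In this notation, LS1--4 read, respectively,
\begin{equation}\label{tests}
U\le(1-\gamma)(-\Delta_k),\qquad W\le\gamma\|d_k\|^2,\qquad
U\le\tfrac\gamma2\|d_k\|_k^2,\qquad V\le\tfrac\gamma2\|d_k\|_k^2.
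\end{equation}
By \eqref{split} we have $-\Delta_k\ge\frac12\|d_k\|_k^2\ge\frac m2\|d_k\|^2>0$.
So each right-hand side in \eqref{tests} is a number in
$\bigl(0,(1-\theta)(-\Delta_k)\bigr]$ that does not depend on $\alpha$. By A2,
$W\to0$ as $\alpha\downarrow0$, and hence every test accepts all small $\alpha$.
By \eqref{chain}, an accepted $\alpha$ satisfies $U\le(1-\theta)(-\Delta_k)$,
which is the asserted inequality. \qed

\subsection*{B. Proof of Lemma \ref{key}}
Let $\lambda:=\delta_k/(\delta_k+Mr_k^2)$, with $\lambda:=0$ if $\delta_k=0$.
Then $\lambda\in[0,1]$ and $\lambda Mr_k^2\le\delta_k$. For
$y:=x_k+\lambda(P_{\mathcal X}(x_k)-x_k)$, the convexity of $f$ and then of $F$
gives
\[
Q_k(y)\le F(y)-F(x_k)+\tfrac M2\|y-x_k\|^2
\le-\lambda\delta_k+\tfrac12\lambda^2Mr_k^2\le-\tfrac12\lambda\delta_k .
\]
By \eqref{inexact} and \eqref{split}, therefore,
$-\Delta_k\ge\frac12\bigl(m\|d_k\|^2+\eta\lambda\delta_k\bigr)$. Inserting this
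into Lemma \ref{armijo} gives \eqref{main}. \qed

\subsection*{C. Proof of Theorem \ref{linear}}
Quadratic growth gives $\delta_k+Mr_k^2\le(1+2M/\mu)\delta_k$, and
$\alpha_k\le1$ gives $\alpha_k\|d_k\|^2\ge\|x_{k+1}-x_k\|^2$. So \eqref{main}
yields
\[
\delta_{k+1}+\tfrac{\theta m}2\|x_{k+1}-x_k\|^2\le\rho\,\delta_k .
\]
This proves (i), and also
$\|x_{k+1}-x_k\|\le\sqrt{2\delta_0/(\theta m)}\,\rho^{k/2}$. Summing the
geometric series shows that $\{x_k\}$ is a Cauchy sequence whose limit $x^\ast$
satisfies the bound in (ii). Lower semi-continuity gives
$F(x^\ast)\le\lim_kF(x_k)=F^\ast$, so $x^\ast\in\mathcal X$. \qed

\subsection*{D. Proof of Theorem \ref{sublinear}}
Let $k\ge1$ with $\delta_k>0$. Then $\delta_0\ge\dots\ge\delta_k>0$, and
\eqref{main} gives
\[
\frac1{\delta_k}
\ \ge\ \sum_{j=0}^{k-1}\Bigl(\frac1{\delta_{j+1}}-\frac1{\delta_j}\Bigr)
\ \ge\ \sum_{j=0}^{k-1}\frac{\delta_j-\delta_{j+1}}{\delta_j^2}
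\ \ge\ \sum_{j=0}^{k-1}\frac{c}{\delta_j+Mr_j^2}.
\]
Each term of the last sum is at least $c/(\delta_0+MR^2)$, which proves (i).

For (ii) we may assume that $\delta_k>0$ for all $k$. Since $r_j\to0$, the
number $R$ is finite, and $\delta_j\to0$ by (i). The terms of the last sum
therefore tend to $+\infty$, and so do their averages. Hence
$1/(k\delta_k)\to+\infty$. \qed

\subsection*{E. Proof of Proposition \ref{holder}}
We may assume that $\delta_k>0$ for all $k$. Put $s:=\min\{1,\xi/\delta_0\}$ and
$p:=P_{\mathcal X}(x_k)$. The point $p+s(x_k-p)$ has projection $p$ and, by
convexity, optimality gap at most $\xi$. Hence $sr_k\le\kappa\xi^\nu$. So $R$ is
finite, and $\delta_k\to0$ by Theorem \ref{sublinear}.

Let $\omega:=\min\{\nu,1/2\}$. Once $\delta_k\le\min\{1,\xi\}$, we have
$\delta_k+Mr_k^2\le(1+M\kappa^2)\delta_k^{2\omega}$. The arithmetic-geometric
mean inequality applied to \eqref{main} then gives
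\[
\delta_k-\delta_{k+1}\ge c'\delta_k^{1-\omega}\|x_{k+1}-x_k\|,\qquad
c':=\theta\sqrt{m\eta/(1+M\kappa^2)}.
\]
By the concavity of $t\mapsto t^\omega$,
\[
\delta_k^\omega-\delta_{k+1}^\omega
\ge\omega\delta_k^{\omega-1}(\delta_k-\delta_{k+1})
\ge\omega c'\|x_{k+1}-x_k\|.
\]
The left-hand side telescopes, so the steps are summable. The limit of $\{x_k\}$
lies in $\mathcal X$ by lower semi-continuity. \qed

\subsection*{F. Proof of Theorem \ref{steps}}
Summing \eqref{main} gives $\sum_k\alpha_k\|d_k\|^2<\infty$, so
$\|x_{k+1}-x_k\|\to0$. Take $k$ so large that
$r_k+\|x_{k+1}-x_k\|/\beta\le\varepsilon$, and suppose that
$\alpha_k<\bar\alpha$. Then $d_k\ne0$, the trial stepsize
$\alpha:=\alpha_k/\beta\le\bar\alpha$ was rejected, and the segment
$[x_k,x_k+\alpha d_k]$ lies in $S$. For this $\alpha$, the quantities in
\eqref{chain} satisfy $W\le L\alpha\|d_k\|^2$ and
\[
U\le V=\int_0^1\langle\nabla f(x_k+t\alpha d_k)-\nabla f(x_k),d_k\rangle\,dt
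\le\tfrac12L\alpha\|d_k\|^2 .
\]
For LS2--4, the failure of the test in \eqref{tests} now gives $\alpha>\tau$.
For LS1 it gives the same conclusion once we know that
\begin{equation}\label{sharp}
\|d_k\|_k^2\le\bigl(1+\sqrt{1-\eta}\bigr)(-\Delta_k).
\end{equation}
This estimate is due to \cite[Corollary 1]{LW}, and we include a proof. Put
$a:=-\Delta_k>0$ and $b:=\|d_k\|_k^2$. We may assume $b>a$. Taking
$y=x_k+(a/b)d_k$ in \eqref{inexact} and using the convexity of $g$, we get
$b/2-a\le-\eta a^2/(2b)$. Equivalently $(b-a)^2\le(1-\eta)a^2$, which gives
\eqref{sharp}.

Thus $\alpha_k\ge\min\{\bar\alpha,\beta\tau\}$ for all large $k$. Every
$\alpha_k$ is positive, so $\inf_k\alpha_k>0$. Hence $\sum_k\|d_k\|^2<\infty$,
and Theorem \ref{sublinear}(ii) applies. \qed

\end{document}
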